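# Counting the snapshots needed for a sequence of Hermitian eigenvalue problems with a small gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshot methods approximate an eigenvector of a parameter-dependent matrix from the span of eigenvectors computed at a few parameter values. We determine how many snapshots are needed when the spectral gap is small. Let $A(p)$, $p\in[-1,1]^d$, be Hermitian, with an analytic extension of norm at most one to a fixed Bernstein polyellipse, and let the wanted eigenvalue have gap at least $\gamma$ on $[-1,1]^d$. Analytic perturbation theory gives accuracy $\varepsilon$ with $O((\gamma^{-1}\log(1/\varepsilon))^d)$ snapshots. We prove that, for the largest or smallest eigenvalue, $O((\gamma^{-1/2}\log(1/\varepsilon))^d)$ adaptively chosen snapshots suffice, and that no subspace does better in the worst case. Both extremality and adaptivity are needed. The classical order is optimal for interior eigenvalues. It is also optimal for the largest eigenvalue if the points are prescribed in advance, up to a power of $\log\log(1/\varepsilon)$ that is absent for $d=1$ and for tensor grids. We further bound the number of residual-triggered updates of a Rayleigh–Ritz basis, for any order of the parameters. All constants depend only on $d$ and the ellipse. The lower bounds hold for small $\gamma$ and $\varepsilon$, in the worst case over the matrix size, and use affine families.

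## 1. Introduction

Parametrized PDEs, quantum chemistry and kernel methods all lead to eigenvalue problems

$$A(p)x(p)=\lambda(p)x(p),\qquad p\in\Omega=[-1,1]^d,$$

that must be solved for many values of $p$. A standard approach computes unit eigenvectors at *snapshot points* $p_0,\dots,p_{r-1}$, forms the *snapshot matrix*

$$X=[x(p_0),\dots,x(p_{r-1})]\in\mathbb C^{n\times r},$$

and seeks all other eigenvectors in its range.

Hrobat and Nakatsukasa [10] combine this approach with row subsampling. Their method solves $r$ full eigenvalue problems and then reads $O(r)$ rows of each new matrix, so its cost is governed by $r$. For $d=1$, they prove that the singular values of $X$ decay like $\rho^{-k}$ if the eigenvalue remains simple throughout the Bernstein ellipse $E_\rho$. They also bound $\|(I-XX^\dagger)x(p)\|$ for several distributions of points, and they propose adding a snapshot whenever the residual is large.

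A small gap makes this theory weak. The matrix

$$\begin{bmatrix}p&\gamma/2\\ \gamma/2&-p\end{bmatrix}$$

has gap at least $\gamma$ for real $p$, but its eigenvalues collide at $\pm\mathrm i\gamma/2$. Thus one can only count on $\rho=1+O(\gamma)$, which leads to $r$ of order $\gamma^{-1}\log(1/\varepsilon)$. The Kolmogorov width bounds of Srivastava [14] also have a rate proportional to the gap, and he raises the question of its tightness.

The algorithm of [10] targets the largest or smallest eigenvalue, but its analysis never uses this fact. We therefore ask: *does an extreme eigenvector need fewer snapshots than an interior one, and if so, which snapshot points realize the saving?*

In this work we answer both parts for bounded analytic Hermitian families. With $L=\log(1/\varepsilon)$, and for small $\gamma$ and $\varepsilon$, the worst-case number of snapshots has the following order.

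| Eigenvalue | Snapshot points | Number of snapshots | Upper bound | Lower bound |
|---|---|---|---|---|
| extreme | adaptive | $(L/\sqrt\gamma)^d$ | Theorem 3.1 | Theorem 3.4(i) |
| extreme | prescribed tensor grid | $(L/\gamma)^d$ | Proposition 3.5 | Theorem 3.7 |
| interior | adaptive or prescribed | $(L/\gamma)^d$ | Proposition 3.5 | Theorem 3.4(ii) |

Proposition 3.5 is the classical estimate, included for comparison. The lower bounds in the first and third rows hold for arbitrary subspaces. Prescribed sets other than tensor grids gain at most a factor $O((\log L)^{4d})$ in the second row.

The saving comes from convexity. Up to a quadratic term, the largest eigenvalue is a convex function of $p$. We show that the eigenvector continues analytically over every ellipsoid, suitably shrunk, on which this function is affine to within $\gamma$. About $\gamma^{-d/2}$ such ellipsoids cover $\Omega$, although some may have diameter of order $\gamma$. Prescribed points cannot anticipate where the small ones lie.

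Section 2 constructs the ellipsoids and bounds the singular values of $X$. Section 3 proves the results in the table, and Section 4 analyzes residual-triggered updates. We discuss earlier work in Section 5 and treat several eigenpairs and singular vectors in Section 6.

#### Terminology

- Snapshot points are *prescribed* if they are chosen independently of the family $A$, and *adaptive* otherwise.
- A subspace has *accuracy* $\varepsilon$ on a set of parameters if it is within distance $\varepsilon$ of $x(p)$ for every $p$ in that set. The default set is $\Omega$.
- The *Kronecker sum* of $F_1,\dots,F_m$ is $\sum_i I\otimes\dots\otimes F_i\otimes\dots\otimes I$.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $|\cdot|$ for the Euclidean norm of a parameter, whose coordinates are $p^{(i)}$. Throughout, $0<\gamma\le1$, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. The positive constants $c,C$ depend only on $d$ and on $\rho$ below, and may change between occurrences.

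## 2. Snapshot matrix for the largest eigenvalue

In this section we state our assumption and derive the decay of the singular values. Unlike [10], we assume nothing about the eigenvalues at complex parameters.

**Assumption 2.1.** Let $\rho>1$, and let $E_\rho$ be the open ellipse with foci $\pm1$ whose semiaxes sum to $\rho$. The map $A:E_\rho^d\to\mathbb C^{n\times n}$ is holomorphic, satisfies $\|A(z)\|\le1$, and is Hermitian on $\Omega$.

By the identity theorem, $A$ is Hermitian at every real point of $E_\rho^d$. Let $\lambda_1(p)\ge\lambda_2(p)\ge\cdots$ be its eigenvalues, and set

$$\Omega_\gamma=\{p\in\Omega:\lambda_1(p)-\lambda_2(p)\ge\gamma\}.$$

Unless stated otherwise, $x(p)$ is a unit eigenvector for $\lambda_1(p)$. The smallest eigenvalue is covered by passing to $-A$. Our new upper bounds hold on $\Omega_\gamma$ even if the eigenvalues cross elsewhere.

Fix $\delta\in(0,1]$ such that $\mathcal N=\{z\in\mathbb C^d:\operatorname{dist}(z,\Omega)\le\delta\}$ lies in $E_\rho^d$. Cauchy's estimates give $K\ge1$, depending only on $d$ and $\rho$, with

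$$\|DA(z)[w]\|\le K|w|,\qquad \|D^2A(z)[w,w]\|\le K|w|^2\qquad(z\in\mathcal N,\ w\in\mathbb C^d).\tag{2.1}$$

We need three facts from interior-point theory. Let $\Phi$ be a $C^3$ function with positive definite Hessian on an open convex set $\mathcal D\subset\mathbb R^m$, and put $\|v\|_y^2=D^2\Phi(y)[v,v]$. The function is *self-concordant* if it tends to $+\infty$ at every boundary point and $|D^3\Phi(y)[v,v,v]|\le2\|v\|_y^3$. It is a *$\nu$-barrier* if also $|D\Phi(y)[v]|\le\sqrt\nu\,\|v\|_y$.

**Lemma 2.2** ([13, Thm. 2.1.1, Prop. 2.3.2, Thm. 2.5.1]).

1. If $\Phi$ is self-concordant and $s=\|v\|_y<1$, then $y+v\in\mathcal D$ and $(1-s)\|\cdot\|_y\le\|\cdot\|_{y+v}\le(1-s)^{-1}\|\cdot\|_y$.
2. If $\Phi$ is a $\nu$-barrier, then $D\Phi(y)[y'-y]\le\nu$ for all $y\in\mathcal D$ and $y'\in\overline{\mathcal D}$.
3. Every nonempty open convex subset of $\mathbb R^m$ that contains no line has a $\nu$-barrier, with $\nu$ depending only on $m$.

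The next lemma is a version for functions of known covering results for convex bodies [1, 2]. We prove the form that we need. Write

$$\Delta_wf(p)=f(p+w)+f(p-w)-2f(p).$$

**Lemma 2.3.** Let $f:\mathbb R^d\to\mathbb R$ be convex, with $\Delta_wf(p)\ge|w|^2$ for all $p,w$ and $|f|\le F$ on $[-3,3]^d$. Let $S\subset\Omega$ and $0<\tau\le1$. Then $S$ is covered by at most $C_{d,F}\,\tau^{-d/2}$ cells of the form

$$\{q+Tu:\ u\in\mathbb R^d,\ |u|\le1/64\},$$

where $q\in S$, $T\in\mathbb R^{d\times d}$ is invertible, and $\Delta_{Tu}f(q)\le\tau$ for all real $u$ with $|u|\le1$.

*Proof.* The set $\mathcal D=\{(p,\mu):\mu>f(p)\}$ contains no line. Let $\Phi$ be a $\nu$-barrier for it, put $\sigma=\tau/(2\nu)$, and define

$$g(p)=\min_{\mu>f(p)}\{\mu/\sigma+\Phi(p,\mu)\}.$$

Lemma 2.2(2) gives $\partial_\mu\Phi\ge-\nu/(\mu-f(p))$. Hence there is a unique minimizer $\mu(p)$, and

$$f(p)<\mu(p)\le f(p)+\tau/2,\qquad \nabla\Phi(p,\mu(p))=(\nabla g(p),-1/\sigma).\tag{2.2}$$

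By the implicit function theorem, $\mu$ is $C^2$, so $g$ is $C^3$.

For $w\in\mathbb R^d$, put $\tilde w=(w,D\mu(p)[w])$. Differentiating the identity in (2.2) gives $D^2\Phi[\tilde w,e_{d+1}]=0$, and therefore

$$D^2g[w,w]=D^2\Phi[\tilde w,\tilde w],\qquad D^3g[w,w,w]=D^3\Phi[\tilde w,\tilde w,\tilde w].$$

Thus $g$ is self-concordant on $\mathbb R^d$.

Let $\mathcal E_p=\{w:D^2g(p)[w,w]\le1\}$. For $w\in\mathcal E_p$, Lemma 2.2(1) places both points $(p,\mu(p))\pm\tilde w$ in $\overline{\mathcal D}$. Consequently

$$|w|^2\le\Delta_wf(p)\le2\mu(p)-2f(p)\le\tau.\tag{2.3}$$

Now let $p\in[-2,2]^d$. Applying Lemma 2.2(2) with $y'=(p',f(p'))$ and $|p'-p|=1$ gives $|\nabla g(p)|\le\nu(1+4F/\tau)$. The map $\nabla g$ is injective, so the Cauchy–Schwarz inequality and a change of variables yield

$$\int_{[-2,2]^d}\sqrt{\det\nabla^2g}\le\Big(4^d\operatorname{vol}\big(\nabla g([-2,2]^d)\big)\Big)^{1/2}\le C_{d,F}\,\tau^{-d/2}.\tag{2.4}$$

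Set $s=1/200$. For $q\in S$, the ellipsoid $q+s\mathcal E_q$ lies in $[-2,2]^d$. By Lemma 2.2(1), it contributes at least $s^d(1-s)^d$ times the volume of the unit ball to (2.4). A maximal disjoint family of these ellipsoids therefore has at most $C_{d,F}\,\tau^{-d/2}$ members.

For every $p\in S$, the set $p+s\mathcal E_p$ meets some member $q+s\mathcal E_q$. Two applications of Lemma 2.2(1) at a common point give

$$p-q\in\big(s+s(1-s)^{-2}\big)\mathcal E_q\subset\tfrac1{64}\mathcal E_q.$$

Take $T=\nabla^2g(q)^{-1/2}$ and use (2.3). $\square$

The main step converts a bound on second differences of the eigenvalue into analyticity of the eigenvector. Across one cell, $A$ may change by much more than $\gamma$ in norm. After a scalar shift, however, the change is small relative to $(\lambda_1+\gamma)I-A$.

**Lemma 2.4.** Under Assumption 2.1, $\Omega_\gamma$ is a union of $N\le C\gamma^{-d/2}$ sets $S_1,\dots,S_N$ with the following property. For every $i$ and every integer $k\ge0$, some subspace of dimension at most $k^d$ has accuracy $8\cdot4^{-k}$ on $S_i$.

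*Proof.* **Step 1: the cells.** On $\mathcal N\cap\mathbb R^d$, the function

$$\phi(p)=\lambda_1(p)+\tfrac K2|p|^2=\max_{\|v\|=1}\big(v^*A(p)v+\tfrac K2|p|^2\big)$$

is convex by (2.1). It has Lipschitz constant at most $K_1=K(2+\sqrt d)$. Extend it to a convex function on $\mathbb R^d$ by the formula $\min_{p'\in\mathcal N\cap\mathbb R^d}(\phi(p')+K_1|p-p'|)$.

Put $f=\phi+\frac K2|p|^2$, so that $\Delta_wf\ge K|w|^2$. Apply Lemma 2.3 with $S=\Omega_\gamma$ and $\tau=\delta^2\gamma$, and let the $S_i$ be the intersections of the cells with $\Omega_\gamma$. Fix one cell, with data $q,T$. Then $K\|T\|^2\le\gamma$ and $\|T\|\le\delta$.

**Step 2: a relative bound.** Define

$$x=x(q),\quad G=\lambda_1(q)I-A(q),\quad \ell(w)=x^*DA(q)[w]x,\quad V(w)=DA(q)[w]-\ell(w)I.$$

For complex $w$ with $|w|\le\delta$, (2.1) gives

$$A(q+w)=A(q)+DA(q)[w]+R(w),\qquad\|R(w)\|\le\tfrac K2|w|^2.$$

Let $w=Tu$ with $u$ real and $|u|\le1$. The bound $\Delta_wf(q)\le\gamma$ and the Rayleigh quotient of $x$ give, respectively,

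$$\lambda_1(q+w)+\lambda_1(q-w)\le2\lambda_1(q)+\gamma-2K|w|^2,$$

$$\lambda_1(q-w)\ge\lambda_1(q)-\ell(w)-\tfrac K2|w|^2.$$

It follows that

$$A(q)+DA(q)[w]\preceq\big(\lambda_1(q+w)+\tfrac K2|w|^2\big)I\preceq(\lambda_1(q)+\ell(w)+\gamma)I.$$

The same holds for $-w$, so

$$-(G+\gamma I)\preceq V(Tu)\preceq G+\gamma I\qquad(u\in\mathbb R^d,\ |u|\le1).\tag{2.5}$$

**Step 3: analytic continuation.** The spectrum of $G$ lies in $\{0\}\cup[\gamma,\infty)$. For $|\zeta|=\gamma/2$, put $W=|G+\zeta I|^{-1/2}$. Then $W(G+\zeta I)W$ is unitary, and

$$\|W\|^2\le2/\gamma,\qquad W(G+\gamma I)W\preceq4I.$$

Let $u\in\mathbb C^d$ with $|u|\le1/16$. Using (2.5) for the real and imaginary parts of $u$, we obtain

$$\|W(V(Tu)+R(Tu))W\|\le4\sqrt2\,|u|+|u|^2<\tfrac12.$$

Consider the shifted matrix

$$\widetilde A(u)=A(q+Tu)-(\lambda_1(q)+\ell(Tu))I=-G+V(Tu)+R(Tu).$$

A Neumann series gives $\|(\zeta I-\widetilde A(u))^{-1}\|\le4/\gamma$. Hence

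$$\xi(u)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\gamma/2}(\zeta I-\widetilde A(u))^{-1}x\,d\zeta$$

is holomorphic for $|u|\le1/16$, with $\|\xi(u)\|\le2$ and $\xi(0)=x$.

For real $u$ in this ball, no eigenvalue of the Hermitian matrix $\widetilde A(u)$ equals $\pm\gamma/2$. By continuity, the contour encloses the largest eigenvalue and no other. Thus $\xi(u)$ is a multiple of $x(q+Tu)$.

**Step 4: truncation.** Expand $\xi=\sum_j\xi_j$ in homogeneous polynomials. Cauchy's estimate on complex lines gives $\|\xi_j(u)\|\le2\cdot4^{-j}$ for $|u|\le1/64$. For these $u$,

$$\|\xi(u)\|\ge\tfrac13,\qquad\Big\|\sum_{j\ge k}\xi_j(u)\Big\|\le\tfrac83\,4^{-k}.$$

The Taylor coefficients of degree less than $k$ number at most $k^d$, and their span is the required subspace. $\square$

As a first consequence, the singular values decay at a rate proportional to $\sqrt\gamma$.

**Theorem 2.5.** Under Assumption 2.1, for any snapshot points $p_0,\dots,p_{r-1}\in\Omega_\gamma$ and every $k\ge1$,

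$$\sigma_k(X)\le32\sqrt r\,\exp\big(-c\sqrt\gamma\,k^{1/d}\big).$$

*Proof.* Put $j=\lceil(k/N)^{1/d}\rceil-1$. The sum of the $N$ subspaces of Lemma 2.4 of order $j$ has dimension at most $Nj^d<k$. It is within $8\cdot4^{-j}$ of every column of $X$. Hence

$$\sigma_k(X)\le8\sqrt r\,4^{-j}\le32\sqrt r\,4^{-(k/N)^{1/d}}.\qquad\square$$

## 3. Theoretical results

### 3.1. Theoretical results on adaptive points

We now replace Taylor coefficients by snapshots. The cells need not be known, and no optimization over $p$ is required. It is enough never to store a vector that is already well approximated.

**Theorem 3.1.** Under Assumption 2.1, let $p_0,\dots,p_{r-1}\in\Omega_\gamma$ satisfy

$$\operatorname{dist}\big(x(p_j),\operatorname{span}(x(p_0),\dots,x(p_{j-1}))\big)>\varepsilon\quad\text{for all }j.\tag{3.1}$$

Then

$$r\le C\left(\frac{\log(1/\varepsilon)}{\sqrt\gamma}\right)^d.$$

In particular, some snapshot matrix with at most this many columns satisfies $\|(I-XX^\dagger)x(p)\|\le\varepsilon$ for all $p\in\Omega_\gamma$.

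*Proof.* Put $k=\lceil\log_4(16/\varepsilon^2)\rceil\le CL$ and $b=k^d$. Suppose that one of the sets $S_i$ contains $2b$ of the points, and let $Y$ have the corresponding snapshots as columns. Gram–Schmidt and (3.1) give $\det(Y^*Y)>\varepsilon^{4b}$.

By Lemma 2.4, the columns are within $\varepsilon^2/2$ of a subspace of dimension at most $b$. Therefore

$$\sum_{j\le b}\sigma_j(Y)^2\le2b,\qquad\sum_{j>b}\sigma_j(Y)^2\le\tfrac12b\,\varepsilon^4.$$

The arithmetic–geometric mean inequality, applied to each group, gives $\det(Y^*Y)\le2^b(\varepsilon^4/2)^b=\varepsilon^{4b}$. This is a contradiction, so $r\le2Nk^d$.

For the last claim, append points satisfying (3.1) until none is left. $\square$

### 3.2. Theoretical results on arbitrary subspaces

All our lower bounds for the largest eigenvalue use one pencil. For $0<\eta\le1$ and $1\le M\le\infty$, define

$$\omega_j=\frac1{Z\cosh(2\eta j)}\quad(|j|\le M),\qquad y(t)=\big(\sqrt{\omega_j}\,e^{\mathrm ijt}\big)_{|j|\le M}\otimes\frac1{\sqrt2}\begin{bmatrix}1\\e^{\mathrm it}\end{bmatrix}.$$

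Here $Z$ is chosen so that $\sum_j\omega_j=1$. Comparison with an integral gives $Z\le1+\pi/(2\eta)\le3/\eta$.

**Lemma 3.2.** For finite $M$, there are Hermitian matrices $B_0,B_1$ of norm one with the following property. For every real $s$, the largest eigenvalue of $B_0+sB_1$ has gap at least $\eta^2/32$ and eigenvector $y(\arctan s)$.

*Proof.* Define a real symmetric tridiagonal matrix $H$ by

$$v^*(I-H)v=\frac14\sum_{j=-M}^{M-1}\min(\omega_j,\omega_{j+1})\,|u_{j+1}-u_j|^2,\qquad v_j=\sqrt{\omega_j}\,u_j.$$

Then $0\preceq H\preceq I$, and $(\sqrt{\omega_j})_j$ is an eigenvector with eigenvalue one.

For $0\le l\le j$ we have $\omega_j\le2e^{-2\eta(j-l)}\omega_l$. If $u_0=0$, it follows that

$$|v_j|\le\sqrt2\sum_{l=1}^je^{-\eta(j-l)}\sqrt{\omega_l}\,|u_l-u_{l-1}|\qquad(j>0),$$

and symmetrically for $j<0$. Young's convolution inequality and $1-e^{-\eta}\ge\eta/2$ give $\|v\|^2\le32\eta^{-2}v^*(I-H)v$ on this hyperplane. Hence $\lambda_2(H)\le1-\eta^2/32$.

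Let $H_0$ be the diagonal part of $H$, and set

$$J=(H-H_0)\otimes I_2+H_0\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

This matrix is unitarily similar to $H\oplus(H-2H_0)$. The second block equals $-\Gamma H\Gamma$, where $\Gamma=\operatorname{diag}((-1)^j)$. Thus $J$ has norm one, gap at least $\eta^2/32$, and leading eigenvector $y(0)$.

Conjugation by $U(t)=\operatorname{diag}(e^{\mathrm ijt})\otimes\operatorname{diag}(1,e^{\mathrm it})$ multiplies every nonzero entry of $J$ by $e^{\pm\mathrm it}$. With $B_0=J$ and $B_1=U(\pi/2)JU(\pi/2)^*$, this gives

$$B_0+sB_1=\sqrt{1+s^2}\;U(t)JU(t)^*,\qquad t=\arctan s.\tag{3.2}$$

Since $U(t)y(0)=y(t)$, the claim follows. $\square$

**Lemma 3.3.** Let $L\ge32d$, $m=\lceil L/(16d\eta)\rceil$ and $4m\le M\le\infty$. For every subspace $\mathcal V$ of dimension at most $m^d/2$, there is $s\in[-1,1]^d$ with

$$\operatorname{dist}\big(y(\arctan s^{(1)})\otimes\dots\otimes y(\arctan s^{(d)}),\ \mathcal V\big)\ge\sqrt{\varepsilon/2}.$$

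*Proof.* Note that $2\le m\eta\le L/(8d)$. Put $t_l=-\pi/4+\pi l/(2m)$ for $0\le l<m$, and let $Y=[y(t_0),\dots,y(t_{m-1})]$.

When $j$ runs over $4m$ consecutive integers, the matrix $[e^{\mathrm ijt_l}]$ has orthogonal columns of squared norm $4m$. Keep the rows of $Y$ with $-2m\le j<2m$ that belong to the first entry of the second tensor factor. This shows that

$$\sigma_{\min}(Y)^2\ge\tfrac12\cdot4m\cdot\tfrac\eta3\,e^{-4m\eta}\ge e^{-8m\eta}.\tag{3.3}$$

Hence $Y^{\otimes d}$ has $m^d$ singular values, each at least $e^{-4dm\eta}\ge\sqrt\varepsilon$. By the Eckart–Young theorem, the squared distances of its columns to $\mathcal V$ sum to at least $m^d\varepsilon/2$. $\square$

**Theorem 3.4.** Let $\gamma,\varepsilon\le c$. There are affine families satisfying Assumption 2.1 with the following properties.

(i) In the first family, $\Omega_\gamma=\Omega$, and every subspace of accuracy $\varepsilon$ for the leading eigenvector has dimension at least $c(L/\sqrt\gamma)^d$.

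(ii) In the second family, an interior eigenvalue is simple and at distance at least $\gamma$ from the others on all of $\Omega$. Every subspace of accuracy $\varepsilon$ for its eigenvector has dimension at least $c(L/\gamma)^d$.

*Proof.* Put $C_0=2d(1+\rho)$, and note that $|z|<\rho$ on $E_\rho$. In both parts take $M=4m$, with $m$ as in Lemma 3.3.

(i) Let $\eta=\sqrt{32C_0\gamma}$, and let $A(p)$ be $C_0^{-1}$ times the Kronecker sum of the matrices $B_0+p^{(i)}B_1$. The leading eigenvector of a Kronecker sum is the tensor product of the leading eigenvectors. Its gap is the smallest of the individual gaps. The claim follows from Lemmas 3.2 and 3.3, since $\sqrt{\varepsilon/2}>\varepsilon$.

(ii) Let $\eta=2C_0\gamma$ and $a=e^{-\eta}$. Let $J'$ be the symmetric tridiagonal matrix indexed by $0,\dots,2M$ with zero diagonal and off-diagonal entries $-a,1,-a,1,\dots$. Its nonzero eigenvalues are plus and minus the singular values of the $M\times(M+1)$ matrix $[0\ \ I]-a[I\ \ 0]$. These lie in $[1-a,2]\subset[\eta/2,2]$. Its kernel is spanned by the vector with entry $a^j$ at index $2j$ and zeros at the odd indices.

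Conjugation by $\operatorname{diag}(e^{\mathrm ijt})$ produces a pencil $B_0'+sB_1'$ as in (3.2). Its unit null vector $y'(t)$ has entries $\beta a^je^{2\mathrm ijt}$ at the even indices, where $\beta^2\ge1-a^2\ge\eta/2$. At the angles $t_l/2$, the rows with $0\le j<4m$ give

$$\sigma_{\min}^2\ge4m\cdot\tfrac\eta2\,e^{-8m\eta}\ge e^{-8m\eta}.$$

This is the bound (3.3), so Lemma 3.3 also holds for $y'$.

Finally, with $\Gamma=\operatorname{diag}((-1)^j)$, put

$$A(p)=C_0^{-1}\sum_{i=1}^d\Gamma^{\otimes(i-1)}\otimes(B_0'+p^{(i)}B_1')\otimes I^{\otimes(d-i)}.$$

The summands anticommute, so $C_0^2A(p)^2$ is the Kronecker sum of the matrices $(B_0'+p^{(i)}B_1')^2$. Therefore zero is a simple eigenvalue of $A(p)$, with eigenvector $\bigotimes_iy'(\arctan p^{(i)})$. All other eigenvalues have modulus at least $\eta/(2C_0)=\gamma$. They have both signs because $A(p)$ has trace zero. $\square$

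### 3.3. Theoretical results on prescribed points

We first record what the classical argument gives. It is a local version of the interpolation analysis in [10].

**Proposition 3.5.** Under Assumption 2.1, suppose that some eigenvalue $\lambda_j(p)$ is simple and at distance at least $\gamma$ from the others on all of $\Omega$. Then a tensor grid of equispaced or Chebyshev points, with $\lceil CL/\gamma\rceil$ points in each direction, gives accuracy $\varepsilon$ for its eigenvector.

*Proof.* Fix $p_*\in\Omega$, let $x_*$ be its unit eigenvector, and put $R=\gamma\min(\delta,1/(4K))/\sqrt d$. On the polydisc of radius $R$ about $p_*$, we have $\|A(z)-A(p_*)\|\le\gamma/4$. The Riesz projector $P(z)$ for the circle of radius $\gamma/2$ about $\lambda_j(p_*)$ is therefore holomorphic there, with norm at most two. At real points it projects onto the $j$th eigenvector.

If the grid spacing is at most $R/(5k)$, each direction has $k$ nodes within $R/5$ of $p_*^{(i)}$. Let $\Pi_i$ be their node polynomial. The tensor interpolant of $P(z)x_*$ at these nodes takes values in the range of $X$.

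By Hermite's formula, its value at $p_*$ is the Cauchy integral for $P(p_*)x_*$ with the extra factor $\prod_i\big(1-\Pi_i(p_*^{(i)})/\Pi_i(z^{(i)})\big)$. Each quotient has modulus at most $4^{-k}$ on the contour. The error is thus at most $2^{d+1}4^{-k}$, and $k\le CL$ suffices. $\square$

For a lower bound, it is not enough to hide a fast transition between two snapshot points. Exact snapshots taken far away could still reveal it by analytic continuation. We need a vector exactly orthogonal to all the snapshots, and the next lemma supplies its factors.

**Lemma 3.6.** Let $M=\infty$, and let $t_*,t_1,\dots,t_b$ be real. There is a vector $v$ with $\|v\|\le1$ that is orthogonal to $y(t_1),\dots,y(t_b)$ and satisfies

$$|v^*y(t_*)|=\prod_{l=1}^b\tanh\frac{|\sin(t_l-t_*)|}{2\eta}.$$

*Proof.* Let $F(t)=\sum_jF_je^{\mathrm ijt}$ be holomorphic near the strip $|\operatorname{Im}t|\le\eta$. The vector $v_F=(\overline{F_j}/\sqrt{\omega_j})_j$ satisfies $v_F^*(\sqrt{\omega_j}e^{\mathrm ijt})_j=F(t)$. By Parseval's identity,

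$$\|v_F\|^2=\frac Z{4\pi}\int_0^{2\pi}\big(|F(t+\mathrm i\eta)|^2+|F(t-\mathrm i\eta)|^2\big)\,dt.\tag{3.4}$$

For $F_*(t)=\sum_j\omega_je^{\mathrm ij(t-t_*)}$, we have $\|v_{F_*}\|=1$ and $F_*(t_*)=1$. Set

$$F(t)=F_*(t)\prod_{l=1}^b\tanh\frac{\sin(t-t_l)}{2\eta}.$$

In the strip, the argument of each hyperbolic tangent has imaginary part at most $\sinh(\eta)/(2\eta)<\pi/4$ in modulus. Each such factor is therefore holomorphic and bounded by one. By (3.4), $\|v_F\|\le1$. Take $v=v_F\otimes(1,e^{\mathrm it_*})^T/\sqrt2$. $\square$

**Theorem 3.7.** Let $\gamma\le c$. Let $\mathcal F$ be the class of affine families, of all sizes, that satisfy Assumption 2.1 with $\Omega_\gamma=\Omega$.

(i) For any $r\ge1$ prescribed points in $\Omega$, deterministic or random, there are a nonrandom family in $\mathcal F$ and a nonrandom $p_*\in\Omega$ such that

$$\mathbb E\,\|(I-XX^\dagger)x(p_*)\|\ge\exp(-Cr\gamma^d).$$

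(ii) Let $\varepsilon\le c$, and suppose that a fixed set of $r$ points gives accuracy $\varepsilon$ for every family in $\mathcal F$. Then

$$r\ge c\left(\frac L{\gamma(\log L)^4}\right)^d.$$

If the set is a tensor grid, and in particular if $d=1$, then $r\ge c(L/\gamma)^d$.

*Proof.* **The family.** Put $h=128d(\rho+3)\gamma$, which we may assume is at most $1/2$. Let

$$h_k=2^kh,\qquad\eta_k=2^{-k/4}$$

for all $k\ge0$ with $h_k\le2$. Let $B_0^{[k]},B_1^{[k]}$ be given by Lemma 3.2 with $\eta=\eta_k$. For a center $q\in\Omega$, let $A(p)$ be the Kronecker sum, over these $k$ and $1\le i\le d$, of

$$\frac{32\gamma}{\eta_k^2}\left(B_0^{[k]}+\frac{p^{(i)}-q^{(i)}}{h_k}B_1^{[k]}\right).$$

Every term has gap at least $\gamma$. On $E_\rho^d$,

$$\|A(z)\|\le32d\gamma\sum_k2^{k/2}\,\frac{\rho+3}{h_k}\le1.$$

So $A\in\mathcal F$. Its leading eigenvector is a tensor product, and the factor $(k,i)$ is the vector $y$ for $\eta_k$ at the angle $\arctan((p^{(i)}-q^{(i)})/h_k)$.

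As $M\to\infty$, these eigenvectors, padded with zeros, converge to the corresponding products for $M=\infty$. The limits at distinct points are linearly independent. Indeed, their parts with $k=0$ already are, by the independence of distinct characters of $\mathbb Z^d$. Hence distances to the snapshot span converge, and so do their expectations by dominated convergence. We may therefore estimate with $M=\infty$ and take $M$ large at the end.

**Assigning points to factors.** Let $s_j=|p_j-q|_\infty$. Assign $p_j$ to a factor $(k,i)$ as follows. The index $i$ attains the maximum in $s_j$. The index $k$ is the largest with $h_k\le s_j$, or zero if $s_j<h$. The angle $t_j$ of $p_j$ in that factor satisfies $|\tan t_j|=s_j/h_k$.

Define

$$\psi(u)=\log\coth\big(\tfrac15\min(u,u^{1/4})\big).$$

The function $w\mapsto\psi(|w|_\infty)$ is integrable on $\mathbb R^d$. If $s_j\ge h$, then $s_j<2^{k+1}h$, and hence

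$$\tanh\frac1{4\eta_k}\ge e^{-\psi(s_j/h)}.\tag{3.5}$$

**Proof of (i).** By averaging over $\Omega$, choose $q$ with

$$\mathbb E\sum_j\psi(s_j/h)\le Crh^d,$$

and set $p_*=q$. In each factor, apply Lemma 3.6 with $t_*=0$ to the points assigned to that factor. The tensor product $v$ of the resulting vectors has norm at most one and is orthogonal to every snapshot.

If $s_j\ge h$, then $|\sin t_j|\ge1/2$ and (3.5) applies. If $s_j<h$, then $\eta_k=1$ and $|\sin t_j|\ge s_j/(\sqrt2h)$. In both cases, $p_j$ contributes a factor of at least $e^{-\psi(s_j/h)}$. Thus

$$\|(I-XX^\dagger)x(p_*)\|\ge|v^*x(p_*)|\ge\exp\Big(-\sum_j\psi(s_j/h)\Big).$$

Jensen's inequality proves (i), after increasing $C$ to pass to finite $M$.

**Proof of (ii).** For a tensor grid, apply (i) with $d=1$ to families that depend on a single coordinate. Each direction needs at least $cL/\gamma$ nodes.

For a general set, put $\Lambda=(C_1\log L)^4$. Choose $C_1$ so that $\Lambda\ge4$ and

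$$\int_{|w|_\infty\ge\Lambda}\psi(|w|_\infty)\,dw\le L^{-d}.$$

Suppose that $r\le c_1(L/(\Lambda h))^d$. Call $p_j$ *near* if $s_j<\Lambda h$, and *far* otherwise.

For $q$ uniform in $[-\frac12,\frac12]^d$, the expected number of near points is at most $c_1(2L)^d$. The expectation of $\sum_{\rm far}\psi(s_j/h)$ is at most $c_1$. If $c_1$ is small enough, Markov's inequality gives a center $q$ with

$$\#\{\text{near points}\}\le\tfrac12\big(L/(16d)\big)^d,\qquad\sum_{\rm far}\psi(s_j/h)\le1.$$

Apply Lemma 3.3, with $\eta=1$, to the $d$ factors with $k=0$. It gives a point $p_*\in q+[-h,h]^d\subset\Omega$ and a unit vector $v_0$ in the tensor product of these factors. This vector is orthogonal to the corresponding part of every near snapshot. Its inner product with the corresponding part of $x(p_*)$ has modulus at least $\sqrt{\varepsilon/2}$.

The far points are assigned to factors with $k\ge2$. There the angle of $p_*$ satisfies $|t_*|\le\arctan(1/4)$, while $\pi/4\le|t_j|<\pi/2$. Hence $|\sin(t_j-t_*)|\ge1/2$. Apply Lemma 3.6 to the far points in each factor with $k\ge1$, and take the tensor product with $v_0$. The result is orthogonal to all snapshots, and (3.5) gives

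$$\|(I-XX^\dagger)x(p_*)\|\ge e^{-1}\sqrt{\varepsilon/2}>\varepsilon.$$

This contradicts the assumed accuracy. $\square$

By part (i), when $r\ll\gamma^{-d}$, the eigenvector can be nearly orthogonal to the whole prescribed snapshot space. For the same family, Theorem 3.1 reaches any fixed accuracy with $O(\gamma^{-d/2})$ snapshots. Part (ii) also agrees with the observation in [10] that equispaced and Chebyshev points behave alike, since both are of optimal order among prescribed tensor grids.

## 4. Main algorithm

In this section we show that a residual test enforces condition (3.1). We use the update rule proposed in [10], with exact snapshots and the full Rayleigh–Ritz projection. The proof uses the variational property of the largest Ritz value, so it does not cover the subsampled projection.

**Algorithm 4.1** (residual-triggered snapshots).

*Input:* a sequence of parameter values and a tolerance $\mathtt{tol}\in(0,1]$.

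1. At the first value $p$, compute and return $(\lambda_1(p),x(p))$, and set $X=[x(p)]$.
2. At each later value $p$, compute the largest Ritz value $\mu$ of $A(p)$ on the range of $X$, and a unit Ritz vector $v$.
   - If $\|A(p)v-\mu v\|\le\mathtt{tol}$, return $(\mu,v)$.
   - Otherwise, compute and return $(\lambda_1(p),x(p))$, and append $x(p)$ to $X$.

**Theorem 4.2.** Let Assumption 2.1 hold, and let all the parameter values lie in $\Omega_\gamma$.

(i) For any length and order of the sequence, Algorithm 4.1 solves at most $C(\gamma^{-1/2}\log(2/\mathtt{tol}))^d$ full eigenvalue problems.

(ii) Suppose also that $\mathtt{tol}\le\gamma/4$ and that consecutive matrices differ by at most $\gamma/8$ in norm. Then every returned pair $(\mu,v)$ satisfies

$$0\le\lambda_1(p)-\mu\le\mathtt{tol},\qquad\sin\angle(v,x(p))\le2\,\mathtt{tol}/\gamma.$$

*Proof.* (i) Put $G=\lambda_1(p)I-A(p)$ and $s=\|(I-XX^\dagger)x(p)\|$. We have $0\preceq G\preceq2I$ and $Gx(p)=0$, so the range of $X$ contains a unit vector $u$ with $u^*Gu\le2s^2$. Since $v$ minimizes this quadratic form over such vectors,

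$$\|A(p)v-\mu v\|^2\le\|Gv\|^2\le2v^*Gv\le4s^2.$$

An update therefore occurs only when $s>\mathtt{tol}/2$. Apply Theorem 3.1.

(ii) The claim is clear whenever an exact pair is returned. Otherwise we argue by induction. The previously returned vector lies in the range of $X$, so Weyl's inequality gives

$$\mu\ge\lambda_1(p)-\mathtt{tol}-2\cdot\gamma/8\ge\lambda_1(p)-\gamma/2.$$

All other eigenvalues thus lie at least $\gamma/2$ below $\mu$. Some eigenvalue is within $\mathtt{tol}$ of $\mu$, and it must be $\lambda_1(p)$. Expanding $v$ in eigenvectors gives $(\gamma/2)\sin\angle(v,x(p))\le\mathtt{tol}$. $\square$

A step without an update costs $r$ products with $A(p)$ and $O(nr^2)$ further operations. Under the step condition of (ii), and for $\varepsilon\le\gamma$, the choice $\mathtt{tol}=\varepsilon\gamma/2$ gives eigenvector error at most $\varepsilon$ with $O((L/\sqrt\gamma)^d)$ full solves. This order cannot be improved by a method whose outputs lie in the span of its snapshots. To see this, take a sequence that visits the finitely many points used in the proof of Theorem 3.4(i).

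## 5. Related results

Exponential bounds derived from a Bernstein ellipse appear in [12, 8] for linear systems and in [10] for eigenvectors. Srivastava [14] bounds Kolmogorov widths for band structure problems, using a radius of analyticity proportional to the gap. Both [10] and [14] can avoid a small gap by passing to a cluster of eigenvalues. This requires a larger gap around the cluster, and the basis then has to approximate the whole invariant subspace. Our bounds allow arbitrarily many eigenvalues just below $\lambda_2$.

The closest precedent for the exponent $1/2$ is due to Chiang, Xu and Somma [4]. They use the second derivative of the ground state energy to bound the length of a one-parameter ground state path by $O(\gamma^{-1/2})$; see [9] for recent bounds in terms of the gap profile. Spacing snapshots along such a path gives accuracy $\varepsilon$ with $O(\gamma^{-1/2}\varepsilon^{-1})$ vectors. Theorem 3.1 replaces $\varepsilon^{-1}$ by $\log(1/\varepsilon)$ and holds for any fixed number of parameters.

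Several of our tools are borrowed.

- The exponent $d/2$ in convex approximation goes back to Dudley [6] and to Bronshteyn and Ivanov [3]. Coverings of this size by Macbeath regions and ellipsoids are developed in [1, 2].
- Step 3 of Lemma 2.4 is Kato's perturbation argument for relatively bounded forms [11]. The additional ingredient is that convexity supplies the relative bound (2.5).
- The determinant comparison in Theorem 3.1 follows the analysis of greedy reduced bases in [5].
- The matrix $H$ in Lemma 3.2 is a symmetrized Metropolis chain, and $J'$ is the Su–Schrieffer–Heeger chain [15].
- Lemma 3.6 adapts the classical use of Blaschke products in lower bounds for the recovery of analytic functions.

We do not know whether the factor $(\log L)^{4d}$ in Theorem 3.7(ii) can be removed for general point sets when $d\ge2$. We have not optimized the dependence of the constants on $d$.

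## 6. Several eigenpairs and SVD

The upper bound extends to two further problems considered in [10].

**Corollary 6.1.**

(i) Under Assumption 2.1, suppose that $\lambda_m-\lambda_{m+1}\ge\gamma$ at $p_0,\dots,p_{r-1}\in\Omega$. Let $\mathcal X_j$ be the span of the $m$ leading eigenvectors at $p_j$. If every $\mathcal X_j$ contains a unit vector at distance greater than $\varepsilon$ from $\sum_{l<j}\mathcal X_l$, then $r\le C(L\sqrt{m/\gamma})^d$.

(ii) Let $A$ be a rectangular holomorphic family on $E_\rho^d$ of norm at most one, with $\sigma_1-\sigma_2\ge\gamma$ at $p_0,\dots,p_{r-1}\in\Omega$. Suppose that, at each point, the leading left or right singular vector is at distance greater than $\varepsilon$ from the span of its predecessors. Then $r\le C(L/\sqrt\gamma)^d$.

*Proof.* (i) Restrict the Kronecker sum of $m$ copies of $A/m$ to the antisymmetric tensors. This family satisfies Assumption 2.1 and has gap at least $\gamma/m$ at each $p_j$. Its leading eigenvector is $u_1\wedge\dots\wedge u_m$, for any orthonormal basis of $\mathcal X_j$.

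Let $P$ be the orthogonal projector onto $\mathcal V=\sum_{l<j}\mathcal X_l$, and choose $u_1$ with $\|Pu_1\|^2<1-\varepsilon^2$. The earlier leading eigenvectors lie in $\bigwedge^m\mathcal V$. The projection of the new one onto this space is $Pu_1\wedge\dots\wedge Pu_m$, whose norm is at most $\|Pu_1\|$. Hence (3.1) holds, and Theorem 3.1 applies.

(ii) Apply Theorem 3.1, with $\varepsilon/\sqrt2$ in place of $\varepsilon$, to

$$\begin{bmatrix}0&A(z)\\A(\bar z)^*&0\end{bmatrix}.$$

Its leading eigenvector consists of the two leading singular vectors, stacked and divided by $\sqrt2$. $\square$
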